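# Gene–environment interaction analysis under an unknown, environment-dependent link

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gene–environment (G-E) interaction found under the Cox model may be an artifact of the chosen scale or of an unmeasured frailty. We study which interactions remain when the survival model is left unspecified. The G variables are assumed to affect the censored outcome only through a linear index whose coefficients are affine in the E variables. The link is unknown and may change arbitrarily with E. Suppose that the G variables have a positive density and matter at every value of E, and that E satisfies no quadratic equation. Then all main G effects and interactions are identified up to one common factor if the coefficient matrix has rank at least two. At rank one, every interaction can be removed. When the density of G given E is known and smooth, we construct a hierarchical selection procedure that controls the familywise error rate in finite samples, for any number $p$ of genes and without sparsity. For standard normal G, uniform E and bounded total signal, the procedure attains the minimax rate for testing one interaction,

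$$\min\Big\{b,\ n^{-1/2}\big(1+b/\sigma+b\sqrt{p/n}\,/\sigma^{2}\big)\Big\}.$$

Here $b$ is an upper bound on the effect of the tested gene, and $\sigma$ is a lower bound on the second singular value of the coefficient matrix. Under further conditions, we also treat an unknown covariance matrix, genotypes with small effects, and categorical E variables.

**Keywords** Gene–environment interaction analysis · Frailty · Identifiability · Finite-sample inference · Minimax rate

## 1 Introduction

Studies of disease prognosis often ask whether the effect of a gene changes with an environmental or clinical exposure. Marginal analyses address this one gene at a time, and joint analyses place all genes in one model. Fang et al. (2023) developed a joint analysis under the Cox model that respects the "main effects, interactions" hierarchy. They proved that a local minimizer of their penalized partial likelihood is selection consistent. Other methods use the accelerated failure time model (Wu et al. 2020) or censored quantile regression (Xu et al. 2019), and Fang et al. closed by asking how the available models compare.

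Behind that question lies an older difficulty: an interaction is defined relative to a model. It may disappear after a change of scale (Tukey 1949; Berrington de González and Cox 2007). Hazard ratios also change when a prognostic variable is omitted, even an independent one (Gail et al. 1984; Hougaard 1986). Moreover, an exposure may simply amplify all genetic effects together, which appears to be common (Zhu et al. 2023). Durvasula and Price (2025) separate amplification from locus-specific interaction at the genome-wide level. An investigator still needs to know whether *this* gene interacts with *this* exposure, whichever survival model is correct.

Existing error guarantees do not answer this question. Debiased inference for the high-dimensional Cox model is asymptotic and needs sparsity and a correct model (Fang et al. 2017; Yu et al. 2021). The two-stage interaction tests of Duan et al. (2022) are asymptotic and built on generalized linear models. Exact permutation tests for interactions are generally unavailable (Bůžková et al. 2011). Model-X methods use a known covariate distribution to obtain finite-sample validity (Candès et al. 2018). However, they test conditional independence, which already fails for a gene with only a main effect. Results for index models with unknown links (Li and Duan 1989; Yang et al. 2017; Sawaya et al. 2024) use one link for all subjects. The closest model we know is that of Na et al. (2019), in which the mean is a sum of single-index terms, each multiplied by one exposure.

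In this article, we keep the linear index of Fang et al. and let the link depend on E without restriction. We obtain three results.

First, for continuous G variables that matter at every E, and for E satisfying no quadratic equation, identification is decided by the rank of the coefficient matrix (Theorem 1). Two genes with nonproportional effect profiles are enough to fix the interactions of all genes.

Second, given a known smooth density of G given E, individual interactions can be selected with finite-sample familywise error control, in any dimension and without sparsity (Theorem 2). Theorem 3 gives explicit conditions under which they are found. We know of no earlier test of a single interaction with these properties.

Third, for a normal design with bounded total signal, we determine the minimax testing rate and show that the procedure attains it (Theorem 4). When the second singular value is large enough, this is the rate available when the survival model is known.

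Several tools are borrowed. Score identities for index models go back to Stoker (1986). Cancelling an unknown common factor by cross-multiplication is the cross-relation method of blind channel identification (Xu et al. 1995). Testing a null hypothesis by searching for a parameter that fits the moment equations follows Anderson and Rubin (1949). The last term of our rate has an analogue in the theory of many weak instruments (Mikusheva and Sun 2022).

## 2 Methods

We observe $2n$ i.i.d. copies of $(X,E,O)$. Here $X\in\mathbb R^p$ contains the G variables and $E\in\mathbb R^q$ the E variables. The outcome is $O=(Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$ for an event time $T$ and a censoring time $C$. Put

$$d=q+1,\qquad \tilde E=(1,E^\top)^\top,\qquad Z=\tilde E/\|\tilde E\|.$$

Let $B$ be the $p\times d$ matrix whose $j$th row is $b_j^\top=(\theta_j,\mu_{j,1},\dots,\mu_{j,q})$, with columns indexed by $0,\dots,q$. Thus $\theta_j$ is a main effect and $\mu_{j,k}$ an interaction. Let $\Phi=\{j:b_j\ne0\}$ and $s=|\Phi|$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_l(\cdot)$ for the $l$th largest singular value, and $\iota_j$ for the $j$th coordinate vector.

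Fang et al. (2023) assume the hazard

$$\lambda(t\mid X,E)=\lambda_0(t)\exp(E^\top\eta+X^\top B\tilde E).\tag{1}$$

We assume instead that

$$O\ \text{is independent of}\ X\ \text{given}\ (E,\ X^\top B\tilde E).\tag{2}$$

This holds whenever $(T,C)$ depends on $X$ only through the index $X^\top B\tilde E$, given $E$. Subject to that restriction on censoring, it covers (1), accelerated failure time models, and transformation models whose transformation and error distribution depend on $E$. Our main example is the frailty model

$$\lambda(t\mid X,E,\zeta)=\zeta\,\lambda_0(t,E)\exp(X^\top B\tilde E).\tag{3}$$

In (3), the frailty $\zeta$ is unobserved, $(\zeta,C)$ is independent of $X$ given $E$, and $T$ is independent of $C$ given $(X,E,\zeta)$. The cumulative baseline hazard is denoted by $\Lambda_0(t,E)$.

To motivate the procedure, let $\psi=-\nabla_x\log f(X\mid E)$ be the score of the conditional density of $X$. Let $r=r(E,O)\in[0,1]$ be any summary of the outcome, such as $\delta I(Y\le t_0)$. We show below that, under (2),

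$$\mathbb E(r\psi\mid E)=w(E)\,BZ\tag{4}$$

for an unknown scalar function $w$. The link, frailty and censoring enter only through $w$. Its variation makes every active gene appear to interact with $E$. However, $w$ is common to all genes, so for any two genes $j$ and $j'$,

$$\mathbb E\big[r\,\{\psi_j\,b_{j'}^\top Z-\psi_{j'}\,b_j^\top Z\}\mid E\big]=0.$$

These equations are linear in $B$ and do not involve $w$. We apply them to the tested gene and a few polygenic scores, which we call *anchors*.

### 2.1 Computation

The procedure uses a level $\alpha\in(0,1)$ and the constants $L,\varepsilon_1,\varepsilon_2$ of Condition 1 below. When (4) is exact, $\varepsilon_1=\varepsilon_2=0$. Define

$$\nu(m)=4\sqrt{L\{m+\log(3/\alpha)\}/n}.$$

From the two halves of the sample, compute

$$\hat U=\frac1n\sum_{i\le n}r_i\psi_iZ_i^\top\in\mathbb R^{p\times d},\qquad \hat S=\frac1n\sum_{i>n}r_i\psi_i(Z_i^{\otimes3})^\top\in\mathbb R^{p\times d^3}.$$

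**Step 1 (genes).** Let $\tau_0=\nu(1+\log p)+\varepsilon_1$. Report the genes in $\hat\Phi=\{j:\|\hat U_{j,\cdot}\|>\tau_0\}$.

**Step 2 (anchors).** Let $\hat U_{\hat\Phi}$ be $\hat U$ with the rows outside $\hat\Phi$ set to zero. Let the columns of $V$ be an orthonormal basis of the column space of $(\hat U,\hat U_{\hat\Phi})$.

**Step 3 (interactions).** Let $\mathcal J=\hat\Phi$, and stop if it is empty. Put

$$\tau_1=\nu(1+\log|\mathcal J|)+\varepsilon_1,\qquad \tau_2=\nu(2d)+\varepsilon_2.$$

For $j\in\mathcal J$, let $Q=(\iota_j/\tau_1,\ V/\tau_2)$, which has $m\le2d+1$ columns. For $H\in\mathbb R^{m\times d}$ and $l<l'$, define

$$K_{l,l'}(H)=\frac1n\sum_{i>n}r_i\big\{(Q^\top\psi_i)_l(HZ_i)_{l'}-(Q^\top\psi_i)_{l'}(HZ_i)_l\big\}Z_iZ_i^\top,\tag{5}$$

and let $\|K(H)\|^2=\sum_{l<l'}\|K_{l,l'}(H)\|_F^2$. For $1\le k\le q$, report the interaction $(j,k)$ if

$$\min\{\|K(H)\|:\ \|H\|_F=1,\ H_{1,k}=0\}>2.\tag{6}$$

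Interactions are reported only for reported genes, so the hierarchy is respected. One may instead take $\mathcal J$ to be any prespecified set of genes, and Theorems 2 and 3 cover both choices.

Since $K$ is linear in $H$, the minimum in (6) is a smallest singular value of a matrix whose size depends only on $q$. Also, (5) uses the second half of the data only through $\hat S$. For $X\sim N(0,\Sigma)$ independent of $E$, we have $\psi=\Sigma^{-1}X$. This joint analysis then needs only $\Sigma$ and sums computed one gene at a time.

### 2.2 Theoretical properties

We begin with identification. Call $E$ *rich* if no nonzero polynomial of degree at most two vanishes at $E$ almost surely. Any $E$ with a density is rich, and so is a single variable taking at least three values.

**Theorem 1** *Suppose that (2) holds.*

*(a) Assume that $E$ is rich and that, for almost every $e$, given $E=e$ the vector $X$ has a positive density on $\mathbb R^p$ and is not independent of $O$. If $\operatorname{rank}(B)\ge2$, then every matrix satisfying (2) for the same distribution is a nonzero multiple of $B$.*

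*(b) If $B=\theta c^\top$ has rank one, then (2) also holds with the matrix $(\theta,0,\dots,0)$, which has no interactions. If moreover (1) holds and $0<c^\top\tilde E\le1$, then $T$ given $(X,E)$ follows model (3) with this matrix.*

By part (a), the set of interactions is determined by the distribution of the data, without reference to a particular survival model. By part (b), a method that is selection consistent under (1) will, with probability tending to one, report interactions for some frailty models that have none.

For inference, we use two conditions.

**Condition 1** The functions $\psi=\psi(X,E)\in\mathbb R^p$ and $r=r(E,O)\in[0,1]$ and the constants $L>0$, $\varepsilon_1,\varepsilon_2\ge0$ are known, and:

(a) almost surely, $\mathbb E\{\exp(v^\top\psi)\mid E\}\le\exp(L\|v\|^2/2)$ for all $v$;

(b) $\mathbb E(r\psi\mid E)=w(E)BZ+\Delta(E)$ for some scalar function $w$, where $\max_j\mathbb E|\Delta_j|\le\varepsilon_1$ and $\mathbb E\|\Delta\|\le\varepsilon_2$.

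**Condition 2** $\mathbb E|w(E)|<\infty$, and there is $\kappa>0$ such that $\mathbb E\{w(E)(Z^\top AZ)^2\}\ge\kappa\|A\|_F^2$ for all symmetric $A$.

Condition 1 is all that error control requires. Condition 2 is used only for power, and $\kappa$ need not be known. The next result verifies both.

**Proposition 1** *Suppose that $x\mapsto\log f(x\mid e)+L\|x\|^2/2$ is convex and differentiable on $\mathbb R^p$ for every $e$. Let $\psi=-\nabla_x\log f(X\mid E)$.*

*(a) Under (2), Condition 1 holds for every $r$, with $\varepsilon_1=\varepsilon_2=0$.*

*(b) Under (3), take $r=\delta I(Y\le t_0)$. Put $\xi=\zeta\Lambda_0(C\wedge t_0,E)$ and $G_e(u)=1-\mathbb E\{\exp(-\xi\exp u)\mid E=e\}$. Then one may take*

$$w(e)=\|\tilde e\|\,\mathbb E\{G_e'(X^\top B\tilde e)\mid E=e\}.\tag{7}$$

*This $w$ satisfies Condition 2 if $E$ is rich, $\mathbb E\|E\|<\infty$, and $P(0<\xi<\infty\mid E)>0$ almost surely. For a fixed law of $(E,\xi)$ and a fixed $M$, one $\kappa$ works for all $p$ and $B$ with $\mathbb E\{(X^\top BZ)^2\mid E\}\le M^2$.*

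The density assumption holds for normal distributions with $L=\|\Sigma^{-1}\|$, and for arbitrary location mixtures of them. It allows G and E to be dependent.

**Theorem 2** *Under Condition 1, for all $n$, $p$ and $B$, the probability that the procedure reports any gene with $b_j=0$ or any interaction with $\mu_{j,k}=0$ is at most $\alpha$.*

**Theorem 3** *Assume Conditions 1 and 2 and $\sigma_2(B)\ge\sigma>0$. Let $s_*=s$ if $\min_{j\in\Phi}\|b_j\|>2\tau_0/\kappa$, and $s_*=p$ otherwise. Put $\tau_*=\nu(s_*)+\varepsilon_2$. With probability at least $1-2\alpha$, there are no false reports, every gene with $\|b_j\|>2\tau_0/\kappa$ is reported, and so is every interaction with $j\in\mathcal J$ and*

$$|\mu_{j,k}|>\frac{23\sqrt d}{\kappa}\left\{\tau_1+\|b_j\|\,\frac{\tau_2}{\sigma}\Big(1+\frac{\tau_*}{\kappa\sigma}\Big)\right\}.\tag{8}$$

To interpret (8), let $\varepsilon_1=\varepsilon_2=0$, fix $q,L,\kappa,\alpha$, and suppose that $\sigma\gtrsim\max_j\|b_j\|+\sqrt{s/n}$. Exact selection then holds with probability at least $1-2\alpha$ once gene effects exceed a multiple of $\sqrt{(\log p)/n}$ and interactions exceed a multiple of $\sqrt{(\log s)/n}$. By comparison, Theorem 1 of Fang et al. (2023) needs model (1), an irrepresentable condition, and signals of larger order than $\sqrt{s/n}$. That theorem, on the other hand, needs neither the distribution of $X$ nor a rank condition.

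All three terms in (8) are necessary. Let $X\sim N(0,I_p)$ with $p\ge3$, let $E$ be uniform on $[-1,1]^q$ and independent of $X$, and suppose there is no censoring. Let $\mathcal P_0$ contain the distributions satisfying (2) for some $B$ with $\mu_{1,1}=0$. For $b,\sigma\in(0,1]$, let $\mathcal P_1(\rho)$ contain the models (3) with $\lambda_0\equiv1$, with $\log\zeta\sim N(0,1)$ independent of $(X,E)$, and with

$$\|B\|_F\le12,\qquad \sigma_2(B)\ge\sigma,\qquad \|b_1\|\le b,\qquad |\mu_{1,1}|\ge\rho.$$

This class is empty when $\rho>b$. Define

$$\rho_n=\frac1{\sqrt n}\left(1+\frac b\sigma+\frac b{\sigma^2}\sqrt{\frac pn}\right).$$

**Theorem 4** *In this setting, there are an absolute constant $c_0>0$ and a constant $c_1$ depending only on $(q,\alpha)$ such that the following hold for all $n,p,b,\sigma$.*

*(a) The test (6) with $\mathcal J=\{1\}$, $k=1$, $\psi=X$ and $r=I(Y\le1)$ has level $\alpha$ on $\mathcal P_0$. It has power at least $1-2\alpha$ on $\mathcal P_1(\rho)$ when $\rho\ge c_1\rho_n$.*

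*(b) If $\rho\le c_0\min(b,\rho_n)$, then for every test the maximal type I and type II error probabilities sum to at least $1/2$. This remains true when $\mathcal P_0$ is restricted to models of the form (3).*

The first term of $\rho_n$ is the parametric rate. The second is the cost of learning $w$ from the other genes. The third is the cost of finding anchors among many weak effects. When $\sigma\gtrsim b+\sqrt{p/n}$, leaving the link unspecified costs only a constant factor.

## 3 Examples

**Gene expressions with unknown covariance.** In the normal case, observations of $X$ without follow-up can replace knowledge of its distribution.

**Proposition 2** *Assume (2) and $X\mid E\sim N(0,\Sigma)$, with $\Sigma$ unknown and nonsingular. Let $X_1',\dots,X_N'$ be further independent draws of $X$. Put $\hat\Omega=(N-p+1)(\sum_iX_i'X_i'^\top)^{-1}$ and $\psi=\hat\Omega X$. There are absolute constants $c,c'$ such that, if $N\ge c'\{p+\log(d/\alpha)\}$, then with probability at least $1-\alpha$ over these draws, Condition 1 holds with*

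$$L=2\|\hat\Omega\|,\qquad \varepsilon_1=c\sqrt{Ld\log(pd/\alpha)/N},\qquad \varepsilon_2=c\sqrt{L\{p+\log(1/\alpha)\}/N},$$

*and with the same $w$ as for the true score.*

The overall familywise error rate is then at most $2\alpha$. No structure is imposed on $\Sigma$.

**Genotypes.** For discrete G variables, the smoothness of model (3) gives an approximate version of (4).

**Proposition 3** *Assume (3), and let $r=\delta I(Y\le t_0)$. Suppose that $X_j\in[0,2]$, that given $E$ the genes form independent blocks of size at most $K_0$, and that $v_j=\operatorname{var}(X_j\mid X_{-j},E)\ge v_0>0$. Put $\psi_j=\{X_j-\mathbb E(X_j\mid X_{-j},E)\}/v_j$, assumed known. Then Condition 1 holds with $w$ as in (7), $L=4K_0/v_0^2$, and any known bounds*

$$\varepsilon_1\ge\max_j\mathbb E(b_j^\top\tilde E)^2,\qquad \varepsilon_2\ge\mathbb E\Big\{\sum_j(b_j^\top\tilde E)^4\Big\}^{1/2}.$$

Suppose that $E$, $\|B\|_F$, $L$, $p/n$, $1/\kappa$ and $1/\sigma$ are bounded, and that all $\|b_j\|$ are known to be at most $b$. We may then take $\varepsilon_1\asymp b^2$ and $\varepsilon_2\asymp b$, so the threshold (8) for one gene is of order $n^{-1/2}+b^2$. The parametric rate is retained when per-allele effects are $O(n^{-1/4})$.

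**Categorical E variables.** Theorem 2 places no restriction on $E$, but a binary component prevents $E$ from being rich. If $E$ is a single binary variable, the index can be rescaled separately at its two levels. This removes the interaction of any chosen gene that is active at both levels. One quantitative exposure can restore power for all interactions.

Write $E=(E^{(1)},E^{(2)})$, where $E^{(1)}$ has at least one component and $E^{(2)}$ takes finitely many values $\ell$. Let $\Pi_\ell$ be the orthogonal projection onto the span of the vectors $(1,e^{(1)},\ell)$, with $e^{(1)}$ arbitrary. Assume that these subspaces together span $\mathbb R^d$.

**Proposition 4** *Assume Condition 1 with $\varepsilon_1=\varepsilon_2=0$, and Condition 2 with $\|A\|_F$ replaced by $\max_\ell\|\Pi_\ell A\Pi_\ell\|_F$. Let $\sigma=\min_\ell\sigma_2(B\Pi_\ell)$. There is a constant $c$, depending only on $d$ and the set of levels, with the following property. If*

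$$\kappa\sigma\ge c\,\nu(s+2d),\qquad \kappa\min_{j\in\Phi}\|b_j\|>c\,\tau_0,\qquad \kappa\min_{\mu_{j,k}\ne0}|\mu_{j,k}|>c\,\frac{\|B\|_F^2}{\sigma^2}\,\nu(1+\log s),$$

*then with probability at least $1-2\alpha$ the procedure reports exactly the active genes and the nonzero interactions.*

In Proposition 1(b), the modified Condition 2 holds if richness of $E$ is replaced by richness of $E^{(1)}$ within each level.

**A lone interaction.** In the setting of Theorem 4, take $q=1$, $p=3$ and the index $(1+\mu E)X_1+X_2$, with $0<\mu\le1/2$. Then $\sigma_2(B)\asymp\mu$, and Theorem 3 detects the interaction once $\mu$ exceeds a multiple of $n^{-1/4}$. No test improves on this order. Indeed, the log relative risk $(1+\mu E)\{X_1+(1-\mu E)X_2\}$ defines a member of $\mathcal P_0$ and differs from the true one by $\mu^2E^2X_2$. The Kullback–Leibler divergence between the samples is therefore at most $n\mu^4$ (see Appendix A.5). Below $n^{-1/4}$, the data cannot tell which of the two genes interacts.

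## 4 Discussion

Under the conditions of Theorem 1, the ambiguity of G-E interactions is confined to the case in which all genes have proportional effect profiles. Outside that case, the genes calibrate one another, and the second singular value of $B$ measures how well they do so. Individual interactions can then be tested without choosing among Cox, frailty and accelerated failure time models.

The results have limits. Identification rests on the coefficients being affine in $E$, as they are in (1). With unrestricted coefficient functions, only their ratios could be identified. The procedure needs information on the distribution of the G variables, and censoring may depend on them only through the index. Optimality is proved for the setting of Theorem 4, and we do not claim it for diverging total signal or for Propositions 2–4. The thresholds are conservative, and we have not studied their numerical performance. Sharper calibration and gene-dependent censoring are natural next problems.

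## Appendix: Proofs

### A.1 Two lemmas

**Lemma 1** *Assume Condition 1(a). Let $P$ be a fixed $p\times m$ matrix with orthonormal columns, let $\varphi(E)$ be a unit vector, and put $A_i=r_iP^\top\psi_i\varphi(E_i)^\top$. For $x>0$,*

$$\Pr\Big\{\Big\|\frac1n\sum_{i=1}^n(A_i-\mathbb EA_i)\Big\|_F>4\sqrt{L(m+x)/n}\Big\}\le \exp(-x).$$

*Proof.* Let $\gamma=n/(16L)$, and let $\epsilon_i$ be independent random signs. The function $\Psi(A)=\exp(\gamma\|A\|_F^2)$ is convex and even. Symmetrization, followed by the contraction principle to remove the multipliers $r_i\in[0,1]$ (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.4), gives

$$\mathbb E\Psi\Big(\frac1n\sum_i(A_i-\mathbb EA_i)\Big)\le\mathbb E\Psi\Big(\frac2n\sum_i\epsilon_iA_i\Big)\le\mathbb E\Psi(R),\qquad R=\frac2n\sum_i\epsilon_iP^\top\psi_i\varphi_i^\top.$$

Condition on all $(\epsilon_i,E_i)$. By Condition 1(a), $\mathbb E\exp\langle a,R\rangle\le\exp(\langle a,\Gamma a\rangle/2)$ for all $a$, where $\Gamma=4Ln^{-2}\sum_iI_m\otimes\varphi_i\varphi_i^\top$. The eigenvalues of $2\gamma\Gamma$ are at most $1/2$ and sum to $m/2$. As in Hsu et al. (2012), introduce an independent standard normal array $g$. Then

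$$\mathbb E\Psi(R)=\mathbb E\exp\big(\sqrt{2\gamma}\langle g,R\rangle\big)\le\det(I-2\gamma\Gamma)^{-1/2}\le \exp(m/2).$$

Markov's inequality completes the proof. ∎

For $F,H\in\mathbb R^{m\times d}$, let $A_{l,l'}$ be the symmetric matrix of the quadratic form

$$z\mapsto(Fz)_l(Hz)_{l'}-(Fz)_{l'}(Hz)_l,$$

and put $\mathcal N(F,H)^2=\sum_{l<l'}\|A_{l,l'}\|_F^2$.

**Lemma 2** *Let $\sigma_l=\sigma_l(F)$ with $\sigma_2>0$, let $u$ be a leading left singular vector of $F$, and write $\mathcal N=\mathcal N(F,H)$.*

*(a) There is $t\in\mathbb R$ such that $D=H-tF$ satisfies*

$$\sigma_1^2\|(I-uu^\top)D\|_F^2+\sigma_2^2\|u^\top D\|^2\le2\mathcal N^2.$$

*In particular, $\|D\|_F\le\sqrt2\,\mathcal N/\sigma_2$.*

*(b) If $\|H\|_F=1$ and $H_{1,k}=0$, then $|F_{1,k}|\le2\sqrt{2d}\,\mathcal N\,(1+\|F_{1,\cdot}\|/\sigma_2)$.*

*Proof.* (a) The quantity $2\mathcal N^2$ is the squared Euclidean norm of a four-index tensor. It is unchanged when $F$ and $H$ are multiplied by the same orthogonal matrices on the left and on the right. We may therefore take $F$ diagonal, numbering columns from 1 in this part and setting $\sigma_l=0$ for $l>d$.

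Choose $t$ so that $D_{1,1}=0$. Replacing $H$ by $D$ does not change the quadratic forms. For $l\ge2$, the form indexed by $(1,l)$ is

$$\sigma_1z_1(D_{l,\cdot}z)-\sigma_lz_l(D_{1,\cdot}z).$$

Every monomial in the first term contains $z_1$, and none in the second does, so their symmetric matrices are orthogonal. The symmetric matrix of $z_l(y^\top z)$ has squared norm $(\|y\|^2+y_l^2)/2$. Hence

$$2\|A_{1,l}\|_F^2\ge\sigma_1^2\|D_{l,\cdot}\|^2+\sigma_l^2\|D_{1,\cdot}\|^2.$$

Summing over $l\ge2$ proves (a).

(b) If $\mathcal N\ge\sigma_2/(2\sqrt2)$, the claim follows from $|F_{1,k}|\le\|F_{1,\cdot}\|$. Otherwise $\|D\|_F\le1/2$, so $|t|\ge1/(2\|F\|_F)\ge1/(2\sqrt d\,\sigma_1)$. In the original coordinates, $\sigma_1|u_1|\le\|F_{1,\cdot}\|$. Therefore

$$|tF_{1,k}|=|D_{1,k}|\le\|(I-uu^\top)D\|_F+|u_1|\,\|u^\top D\|\le\frac{\sqrt2\,\mathcal N}{\sigma_1}\Big(1+\frac{\|F_{1,\cdot}\|}{\sigma_2}\Big).$$

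Dividing by $|t|$ proves (b). ∎

### A.2 Proof of Theorem 1

(a) Let $B'$ also satisfy (2). For almost every $e$ and every set $\mathcal A$ in a countable generating algebra, there are functions $g,g'$ such that

$$P(O\in\mathcal A\mid X=x,E=e)=g(x^\top B\tilde e)=g'(x^\top B'\tilde e)$$

for Lebesgue-almost all $x$. Suppose that $B\tilde e$ and $B'\tilde e$ are linearly independent. Then $g(u)=g'(u')$ for almost all $(u,u')\in\mathbb R^2$, so $g$ is almost everywhere constant. This makes $O$ independent of $X$ given $E=e$, which is excluded.

Thus $B\tilde E$ and $B'\tilde E$ are linearly dependent almost surely. Their $2\times2$ minors are polynomials in $E$ of degree at most two, so richness gives $\mathcal N(B,B')=0$. By Lemma 2(a), $B'=tB$. Finally, $t\ne0$ because $O$ depends on $X$ given $E$.

(b) The index $(c^\top\tilde E)\,\theta^\top X$ is a function of $(E,\theta^\top X)$, which proves the first claim. For $a\in(0,1]$, let $\zeta_a$ be positive stable, with $\mathbb E\exp(-x\zeta_a)=\exp(-x^a)$. As in Hougaard (1986),

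$$\exp\{-\Lambda\exp(au)\}=\mathbb E\exp\{-\zeta_a\Lambda^{1/a}\exp u\}.\tag{A.1}$$

Apply this given $E=e$, with $a=c^\top\tilde e$, $u=\theta^\top X$ and $\Lambda=\exp(e^\top\eta)\int_0^t\lambda_0$. ∎

### A.3 Proofs of Theorems 2 and 3

Put $U=\mathbb E(wBZZ^\top)$ and $S=\mathbb E\{wBZ(Z^{\otimes3})^\top\}$. Both exist, because $wBZ$ is integrable by Condition 1. The rows of $\mathbb E\hat U-U$ and $\mathbb E\hat S-S$ have norm at most $\varepsilon_1$, and both matrices have Frobenius norm at most $\varepsilon_2$. By Lemma 1 and union bounds, each of the following three events fails with probability at most $\alpha/3$:

$$\max_{j\le p}\|(\hat U-U)_{j,\cdot}\|\le\tau_0,\qquad \max_{j\in\mathcal J}\|(\hat S-S)_{j,\cdot}\|\le\tau_1,\qquad \|V^\top(\hat S-S)\|_F\le\tau_2.\tag{A.2}$$

For the last two, we condition on the first half of the sample, which fixes $\mathcal J$ and $V$. From now on, assume (A.2).

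*Proof of Theorem 2.* If $b_j=0$, then $U_{j,\cdot}=0$, so $j\notin\hat\Phi$.

Now fix $j\in\mathcal J$ and let $F=Q^\top B$, whose first row is $b_j^\top/\tau_1$. Replacing $\hat S$ by $S$ in (5) gives

$$\bar K_{l,l'}(H)=\mathbb E\{w\,(Z^\top A_{l,l'}Z)\,ZZ^\top\},$$

where $A_{l,l'}$ is formed from $(F,H)$ and $Q$ is held fixed.

Split $Q^\top(\hat S-S)$ into $d^2$ blocks $N_a\in\mathbb R^{m\times d}$, indexed by the last two factors of $Z^{\otimes3}$. By (A.2), $\sum_a\|N_a\|_F^2\le2$. Hence, for all $H$,

$$\|K(H)-\bar K(H)\|^2=\frac12\sum_a\|N_aH^\top-HN_a^\top\|_F^2\le4\|H\|_F^2.\tag{A.3}$$

Suppose that $\mu_{j,k}=0$. If $F\ne0$, then $H=F/\|F\|_F$ is feasible in (6) and $\bar K(H)=0$. If $F=0$, then $\bar K(H)=0$ for every feasible $H$. In both cases the minimum in (6) is at most 2, so $(j,k)$ is not reported. ∎

*Proof of Theorem 3.* Let $W=\mathbb E(wZZ^\top)$, so that $U=BW$. Since $\|Z\|=1$, Condition 2 gives

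$$x^\top Wx=\sum_{a=0}^q\mathbb E\{w\,(Z_a\,x^\top Z)^2\}\ge\kappa\sum_{a=0}^q\frac{\|x\|^2+x_a^2}2\ge\kappa\|x\|^2.\tag{A.4}$$

Thus $\|U_{j,\cdot}\|\ge\kappa\|b_j\|$, and (A.2) proves the claim about genes.

Next we bound the strength of the anchors. Let $J=\Phi$ if $\min_{j\in\Phi}\|b_j\|>2\tau_0/\kappa$, in which case $\hat\Phi=\Phi$. Otherwise let $J=\{1,\dots,p\}$. In both cases $J$ is nonrandom, $|J|=s_*$, and the columns of $\hat U_J$ lie in the span of $V$.

Put $N=\hat U_J-BW$, and let $P_B$ be the projection onto the column space of $B$. This space is supported on $J$, so $P_BN=P_B(\hat U-U)$. By Lemma 1, outside a further event of probability at most $2\alpha/3$,

$$\|N\|_F\le\tau_*,\qquad \|P_BN\|_F\le\tau_2.$$

If $\sigma<2\tau_2/\kappa$, the right side of (8) exceeds $\|b_j\|$ and there is nothing to prove. So assume $\sigma\ge2\tau_2/\kappa$. Let $x$ be a unit vector with $\|Bx\|\ge\sigma$. The vector $y=\hat U_JW^{-1}x=Bx+NW^{-1}x$ lies in the span of $V$, so

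$$\|V^\top Bx\|\ge\frac{y^\top Bx}{\|y\|}\ge\frac{\|Bx\|(\|Bx\|-\tau_2/\kappa)}{\|Bx\|+\tau_*/\kappa}\ge\frac{\sigma}{2\{1+\tau_*/(\kappa\sigma)\}}=:\sigma'.\tag{A.5}$$

This holds on the unit sphere of a two-dimensional subspace. Hence $\sigma_2(F)\ge\sigma_2(V^\top B)/\tau_2\ge\sigma'/\tau_2$.

Finally, suppose that $(j,k)$ is not reported. By (A.3), some feasible $H$ has $\|\bar K(H)\|\le4$. Condition 2 gives $\langle\bar K_{l,l'}(H),A_{l,l'}\rangle\ge\kappa\|A_{l,l'}\|_F^2$, and so $\mathcal N(F,H)\le4/\kappa$. Lemma 2(b), multiplied by $\tau_1$, yields

$$|\mu_{j,k}|\le\frac{8\sqrt{2d}}\kappa\Big(\tau_1+\frac{\|b_j\|\tau_2}{\sigma'}\Big).$$

Since $16\sqrt2<23$, inequality (8) fails. The total failure probability is at most $5\alpha/3$. ∎

### A.4 Proof of Proposition 1

Condition on $E=e$ and put $\beta=B\tilde e$. By convexity,

$$f(x-tv\mid e)\ge f(x\mid e)\exp\{tv^\top\psi(x,e)-Lt^2\|v\|^2/2\}.$$

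Hence, for every measurable $G:\mathbb R\to[0,1]$ and all $t\in\mathbb R$,

$$\mathbb E\big[G(\beta^\top X)\exp\{tv^\top\psi-Lt^2\|v\|^2/2\}\big]\le\mathbb E\,G(\beta^\top X+t\beta^\top v),\tag{A.6}$$

with equality at $t=0$. Taking $G\equiv1$ gives Condition 1(a). This also shows that the left side is differentiable in $t$.

(a) By (2), $\mathbb E(r\mid X,E=e)=G(\beta^\top X)$ for some $G$. If $\beta^\top v=0$, the right side of (A.6) is constant. The left side then has a maximum at $t=0$, so $\mathbb E(r\,v^\top\psi\mid E=e)=0$. Thus $\mathbb E(r\psi\mid E=e)$ is a multiple of $\beta$, which is (4).

(b) Here $G=G_e$. With $y=\xi\exp u$, we have $G_e'(u)=\mathbb E\{y\exp(-y)\}$ and $G_e''(u)=\mathbb E\{y(1-y)\exp(-y)\}$, where the integrands are zero at $y=\infty$. So

$$0\le G_e'\le1,\qquad |G_e''|\le1/2.\tag{A.7}$$

Both sides of (A.6) are now differentiable for every $v$, and their derivatives at $0$ must agree. This gives (7).

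Under the additional assumptions, $G_e'$ is continuous and positive, so $0<w(e)\le\|\tilde e\|$. By richness, $\mathbb E\{w(Z^\top AZ)^2\}$ is a positive definite quadratic form in $A$, which is Condition 2. Under the second moment bound, Chebyshev's inequality gives

$$w(e)\ge\tfrac34\min_{|u|\le2M\|\tilde e\|}G_e'(u).$$

This lower bound is positive and does not depend on $p$ or $B$. ∎

### A.5 Proof of Theorem 4

(a) Proposition 1 applies with $L=1$ and $M=12$, so $\kappa$ depends only on $q$. We have $\tau_1,\tau_2\lesssim n^{-1/2}$ and $\tau_*\lesssim\sqrt{p/n}$. Theorems 2 and 3 give the claim.

(b) All distributions below are generated in two steps. Given $(X,E)$, draw $y\sim N\{m(X,E),\gamma^2(E)\}$. Then draw $T$ from the exponential distribution with rate $\exp y$.

It suffices to compare the laws of $(X_i,E_i,y_i)_{i\le2n}$, since the second step cannot increase their divergence. If both variances are one and the means differ by $D(X,E)$, the Kullback–Leibler divergence is $n\,\mathbb ED^2$. By Pinsker's inequality, a divergence of at most $1/8$ gives a total variation distance of at most $1/4$. The two error probabilities of any test then sum to at least $3/4$.

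Write $e$ for the first E variable. Put $a=(0,1,\dots,1)^\top/\sqrt{p-1}$ and $v=(b/2)\iota_1+5a$. Let $P$ be the projection onto the orthogonal complement of $\{\iota_1,a\}$. For $u$ in the range of $P$ and $0\le h\le1/200$, define

$$m_1=(1+he)\,v^\top X+5\sigma e\,u^\top X,\qquad m_0=(1+he)\{v^\top X+5\sigma e\,u^\top X\}.$$

The distribution with mean $m_0$ and any $\gamma$ lies in $\mathcal P_0$, because gene 1 has no interaction in the index in braces. It has the form (3), by (A.1) with exponent $(1+he)/2$ and twice that index.

The distribution with mean $m_1$ and $\gamma=1$ lies in $\mathcal P_1(bh/2)$ when $1/2\le\|u\|\le2$. Indeed, $\|b_1\|\le b$, $\mu_{1,1}=bh/2$ and $\|B\|_F\le12$. Also, projecting the first two columns of $B$ onto $a$ and $u/\|u\|$ gives

$$5\begin{pmatrix}1&h\\0&\sigma\|u\|\end{pmatrix},$$

whose smaller singular value is at least $5\sigma\|u\|/\sqrt{5+h^2}\ge\sigma$.

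*First term.* Take $h=0$ and $\|u\|=1$. Compare $m_0$ with $m_0+\mu eX_1$, where $\mu=\min\{b/2,(8n)^{-1/2}\}$. The latter defines a member of $\mathcal P_1(\mu)$, and the divergence is at most $n\mu^2\le1/8$.

*Second term.* Take $\|u\|=1$ and $h=\min\{1/200,\,1/(15\sigma\sqrt n)\}$. Since $m_0-m_1=5\sigma he^2u^\top X$, the divergence is at most $25n\sigma^2h^2\le1/8$. This gives a separation of order $b\min\{1,1/(\sigma\sqrt n)\}$.

*Third term.* If $p\le30$, then $\min\{1,\sqrt p/(n\sigma^2)\}\le6\min\{1,1/(\sigma\sqrt n)\}$, so the second construction suffices. Let $p\ge31$. Under both hypotheses, draw $u\sim N\{0,P/(p-2)\}$. Use $\gamma=1$ with $m_1$. With $m_0$, use

$$\gamma^2(e)=1+25\sigma^2e^2\{1-(1+he)^2\}\ge1/2.$$

Given all covariates, both mixtures make $(y_i)$ normal, and they have the same mean. Define

$$G_{i,i'}=X_i^\top PX_{i'}/(p-2),\qquad D_1=\operatorname{diag}(e_i),\qquad D_0=\operatorname{diag}\{e_i(1+he_i)\}.$$

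The two covariance matrices satisfy $\Sigma_1\succeq I$, $\Sigma_0\succeq I/2$ and, by the choice of $\gamma$,

$$\Sigma_0-\Sigma_1=25\sigma^2\{D_0(G-I)D_0-D_1(G-I)D_1\}.$$

Each entry of this difference is at most $75\sigma^2h\,|(G-I)_{i,i'}|$ in absolute value, and $\mathbb E(G-I)_{i,i'}^2\le2/(p-2)$. The two directed conditional divergences sum to

$$\tfrac12\big\|\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_0^{-1/2}\big\|_F^2\le\|\Sigma_0-\Sigma_1\|_F^2.$$

Averaging over the covariates bounds the divergence between the mixtures by $45000\,\sigma^4h^2n^2/(p-2)$. This is at most $1/8$ for

$$h=\min\{1/200,\ \sqrt{p-2}/(600n\sigma^2)\}.$$

By Chebyshev's inequality, $\|u\|\notin[1/2,2]$ has probability at most $32/\{9(p-2)\}\le1/8$. The maximal error probabilities therefore sum to at least $3/4-1/8>1/2$, at a separation of order $b\min\{1,\sqrt p/(n\sigma^2)\}$.

The largest of the three separations is at least a constant multiple of $\min(b,\rho_n)$. ∎

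### A.6 Proofs of Propositions 2–4

*Proof of Proposition 2.* Let $R=\Sigma^{1/2}\hat\Omega\Sigma^{1/2}$, which is $N-p+1$ times the inverse of a standard Wishart matrix. The singular values of an $N\times p$ standard normal matrix lie within $\sqrt p+x$ of $\sqrt N$ with probability at least $1-2\exp(-x^2/2)$ (Vershynin 2012, Corollary 5.35). Hence, for large $c'$ and with probability at least $1-\alpha/2$,

$$\|R-I\|\lesssim\sqrt{\{p+\log(1/\alpha)\}/N}\quad\text{and}\quad\|R-I\|\le1/2.$$

On this event, $\Sigma^{-1}\preceq2\hat\Omega$ and $\hat\Omega\Sigma\hat\Omega\preceq2\hat\Omega$. The second inequality gives Condition 1(a).

Put $g(e)=\mathbb E(r\Sigma^{-1/2}X\mid E=e)$, so that $\|g(e)\|\le1$. By Proposition 1(a), $g(E)=w\Sigma^{1/2}BZ$. Thus $g$ takes values in a fixed subspace of dimension at most $d$. Condition 1(b) holds with $\Delta=\Sigma^{-1/2}(R-I)g$, which gives the stated $\varepsilon_2$.

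For a fixed unit vector $y$, the variable $y^\top Ry$ is distributed as $(N-p+1)/\chi^2_{N-p+1}$. The chi-squared tail bound and polarization show that, for fixed unit vectors $y,y'$ and $x$ at most a small multiple of $N$,

$$|y^\top(R-I)y'|\lesssim\sqrt{x/N}$$

with probability at least $1-4\exp(-x)$. Apply this with $x=\log(8pd/\alpha)$, with $y$ ranging over the normalized vectors $\Sigma^{-1/2}\iota_j$, and with $y'$ ranging over an orthonormal basis of the subspace. Since $\|\Sigma^{-1/2}\iota_j\|\le\sqrt L$, this gives the stated $\varepsilon_1$. ∎

*Proof of Proposition 3.* Given $E$, each $\psi_j$ is centered, is bounded by $2/v_0$, and depends only on its own block. The contribution of a block to $v^\top\psi$ is at most $2\sqrt{K_0}\,\|v_{\rm block}\|/v_0$ in absolute value. Hoeffding's lemma gives Condition 1(a).

Fix $E=e$. Put $\beta=B\tilde e$, $D_j=X_j-\mathbb E(X_j\mid X_{-j},E)$ and $u_j=\beta^\top X-\beta_jD_j$. Then $u_j$ is a function of $X_{-j}$. By Taylor's formula, (A.7) and $|D_j|\le2$,

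$$\big|\mathbb E\{\psi_jG_e(\beta^\top X)\mid X_{-j},E\}-\beta_jG_e'(u_j)\big|\le\frac{\beta_j^2\,\mathbb E(|D_j|^3\mid X_{-j},E)}{4v_j}\le\frac{\beta_j^2}2.$$

Since $\mathbb E(|D_j|\mid E)\le1$, we also have $|\mathbb E\{G_e'(u_j)-G_e'(\beta^\top X)\mid E\}|\le|\beta_j|/2$. Therefore $|\Delta_j(e)|\le\beta_j^2$, which gives both bounds. ∎

*Proof of Proposition 4.* Implied constants depend only on $d$ and the set of levels. The calculation in (A.4) now gives $x^\top Wx\ge\kappa\max_\ell\|\Pi_\ell x\|^2\gtrsim\kappa\|x\|^2$.

Work on the events used for Theorem 3, with $J=\Phi$. For large $c$, we have $\hat\Phi=\Phi$, and the argument for (A.5) applies within the range of each $\Pi_\ell$. Since also $\tau_2\lesssim\tau_1$,

$$\bar\sigma:=\min_\ell\sigma_2(F\Pi_\ell)\ge\frac{\sigma}{4\tau_2},\qquad \|F\|_F\lesssim\frac{\|B\|_F}{\tau_2}.$$

Suppose that $j\in\Phi$ and $(j,k)$ is not reported. Take a feasible $H$ with $\|\bar K(H)\|\le4$. Consider the seminorm $\max_\ell\|\Pi_\ell A\Pi_\ell\|_F$. Every $A$ in its kernel has $Z^\top AZ=0$ almost surely. On the orthogonal complement of the kernel, the seminorm is equivalent to $\|A\|_F$. Pairing $\bar K_{l,l'}(H)$ with the projection of $A_{l,l'}$ onto that complement therefore gives $\mathcal N(F\Pi_\ell,H\Pi_\ell)\lesssim1/\kappa$ for every $\ell$. By Lemma 2(a), there are numbers $t_\ell$ with

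$$\|(H-t_\ell F)\Pi_\ell\|_F\lesssim1/(\kappa\bar\sigma).$$

The subspace $\{(0,e^{(1)},0)\}$ has codimension one in the range of every $\Pi_\ell$, so it contains a unit vector $x$ with $\|Fx\|\ge\bar\sigma$. Evaluating at $x$ gives $|t_\ell-t_{\ell'}|\lesssim1/(\kappa\bar\sigma^2)$. Fix any one $t=t_\ell$. Since the ranges span $\mathbb R^d$,

$$\omega:=\|H-tF\|_F\lesssim\|F\|_F/(\kappa\bar\sigma^2).$$

If $\omega\le1/2$, then $|t|\ge1/(2\|F\|_F)$, and $H_{1,k}=0$ gives $|F_{1,k}|\le2\omega\|F\|_F$. The same bound is trivial if $\omega>1/2$. Hence

$$|\mu_{j,k}|\lesssim\tau_1\|B\|_F^2/(\kappa\sigma^2).$$

For large $c$, this forces $\mu_{j,k}=0$. There are no false reports on (A.2), which completes the proof. ∎
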